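# Superpolynomial Dimension of Scalarization and Vectorization in Nonconvex Set Optimization with the Minkowski Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies how large a vector optimization problem must be if its solutions are to approximate the minimal solution sets of a set optimization problem ordered by the Minkowski difference. The values are compact subsets of the unit ball of $\mathbb R^n$, with $n$ and the solid ordering cone fixed. A vectorization replaces each value by a point of $\mathbb R^N$, uses no auxiliary variables, and must be accurate to within $\varepsilon$ for every finite feasible set. We prove that $\log N\geqslant\varepsilon^{-n/4+o(1)}$, whatever the map and whatever the pointed convex cone ordering $\mathbb R^N$. The same bound holds for the dimension spanned by any equally accurate family of real-valued scalarizing functions. We also construct a convergent scheme with $\log N=O(\varepsilon^{-n/2}\log^2(1/\varepsilon))$. For the componentwise order we obtain sharp bounds: the least number of objectives is $\exp(\Theta(\varepsilon^{-n}))$ for compact values and, if $n\geqslant2$, it is $\Theta(\varepsilon^{-(n^2-1)/2})$ for convex values.

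**Keywords** Set optimization · Minkowski difference · Scalarization · Vectorization · Painlevé–Kuratowski convergence · Sign-rank

**Mathematics Subject Classification** 49J53 · 90C29 · 90C60 · 52A35

## 1 Introduction

Solution sets of set optimization problems are usually reached as limits of solution sets of other problems, obtained by perturbation, scalarization or vectorization (see [1]). Gutiérrez et al. [2] studied convergence under perturbations in the image space, and Geoffroy [3] introduced an order topology for this purpose.

Karaman et al. [4] used the Minkowski difference to define a relation $\preceq^m$ which, unlike the lower set less relation, is a partial order on bounded sets. Convergence of solution sets for relations of this kind was studied by Ansari et al. [5] and by Karuna and Lalitha [6]. In [6, Theorem 14], under convergence, compactness and domination assumptions, the limits of solutions of scalarized problems are enclosed between the strict and the weak efficient solutions. This is proposed in [6, Remark 8] as an easier route to stability. The scheme, however, uses one scalar problem for each feasible point. Khushboo and Lalitha [7] obtained related convergence results for a unified preference relation. These results leave open how much a scalar or vector reformulation can really simplify the problem.

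For the set less relations, several vectorizations are available. Jahn [8] used infinitely many linear functionals for convex values, and Eichfelder and Rocktäschel [9] derived finite approximations. Eichfelder et al. [10] treated nonconvex values by introducing auxiliary variables. The number of objectives needed to represent a finite order is the dimension of Dushnik and Miller [11]. Recently, Karzand [12] determined the least number of linear scores for preorders induced by polyhedral cones. We know of no earlier quantitative bounds for $\preceq^m$, and of no superpolynomial lower bound in set optimization that allows both the map and the ordering cone to be arbitrary.

We consider compact values in the unit ball of $\mathbb R^n$ and reformulations that keep the decision variables and are $\varepsilon$-accurate for every finite feasible set. Our main result, Theorem 4, shows that no such reformulation has dimension polynomial in $1/\varepsilon$. This is so even for finite subsets of the real line, and no continuity is required of the map. Let $N(\varepsilon)$ be the least dimension when any ordering cone is allowed, $N_+(\varepsilon)$ the least dimension for the componentwise order, and $N_+^c(\varepsilon)$ the latter quantity for convex values. For fixed $n$ and $\varepsilon\to0$, we prove
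$$\varepsilon^{-n/4+o(1)}\leqslant\log N(\varepsilon)\leqslant\varepsilon^{-n/2-o(1)},\qquad \log N_+(\varepsilon)=\Theta(\varepsilon^{-n}),$$
and, for $n\geqslant 2$,
$$N_+^c(\varepsilon)=\Theta\big(\varepsilon^{-(n^2-1)/2}\big).$$
Thus a well chosen cone gives a large saving, but does not restore the polynomial size available under convexity. For every compact family of values, the schemes behind our upper bounds return only minimal solution sets and recover all of them in the limit. The exact exponent for $N(\varepsilon)$ remains undetermined.

Order dimension gives no lower bound for arbitrary cones, since a cone of small dimension may have any number of facets. We instead prove a rank bound for matrices with a certain sign pattern, using tools from communication complexity [13–15], and then realize that pattern by translations of finite sets.

Section 2 fixes the notions of accuracy and gives three lemmas. Convergent vectorizations are constructed in Sect. 3. The main lower bound and its consequence for scalarization are proved in Sect. 4. Section 5 gives the sharp bounds for the componentwise order, and Sect. 6 concludes.

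## 2 Preliminaries

Let $K\subseteq\mathbb R^n$ be a closed convex pointed cone with nonempty interior, and let $\mathbb B$ be the closed Euclidean unit ball. We write $\mathcal K$ for the family of nonempty compact subsets of $\mathbb B$, equipped with the Hausdorff distance $d_H$, and $\mathcal K_c$ for its convex members. The distance from a point $y$ to a set $A$ is $d(y,A)$. Throughout, $0<\varepsilon<1/4$, and all constants depend only on $n$ and $K$.

With $A\mathbin{\dot-}B:=\{y:y+B\subseteq A\}$, the order of [4] is defined by $A\preceq^mB$ if $(A\mathbin{\dot-}B)\cap(-K)\neq\emptyset$. Equivalently,
$$A\preceq^mB\iff B\subseteq A+k\ \text{ for some }k\in K.$$
We measure the failure of this relation by
$$\rho(A,B):=\min_{k\in K}\max_{b\in B}d(b,A+k).$$
Thus $\rho(A,B)\leqslant\varepsilon$ means $A+\varepsilon\mathbb B\preceq^mB$, and $\rho(A,B)=0$ means $A\preceq^mB$. The function $\rho$ satisfies the triangle inequality and $\rho\leqslant d_H$, so it is continuous.

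Consider the problem
$$\text{(P)}\qquad\text{Min }F(x)\quad\text{s.t. }x\in S,$$
with values in a class $\mathcal A\subseteq\mathcal K$. Put $\mathcal F:=\{F(x):x\in S\}$. The family of $\preceq^m$-minimal members of $\mathcal F$ is denoted by $m\text{-Min}(\mathcal F)$.

**Definition 1** A subfamily $\mathcal G\subseteq\mathcal F$ is an *$\varepsilon$-approximation* of $m\text{-Min}(\mathcal F)$ if the following conditions hold:

(a) every member of $\mathcal G$ is within Hausdorff distance $\varepsilon$ of a member of $m\text{-Min}(\mathcal F)$;

(b) for every $B\in\mathcal F$ there is $A\in\mathcal G$ with $\rho(A,B)\leqslant\varepsilon$.

For finite $\mathcal F$, both conditions hold whenever the families $\mathcal G$ and $m\text{-Min}(\mathcal F)$ are at Hausdorff distance at most $\varepsilon$. Our lower bounds therefore apply to that notion of accuracy as well.

***Remark* 1** We measure accuracy by $d_H$ because the topology $\tau$ of [6] permits no change of shape. Indeed, every member $B$ of the $\tau$-neighborhood $(A-k;A+k)$ satisfies $A+t\subseteq B\subseteq A+t'$ for some $t,t'$. For bounded $A$ this forces $t=t'$, so $B$ is a translate of $A$.

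Let $C\subseteq\mathbb R^N$ be a pointed convex cone containing $0$, not necessarily closed. We write $u<_Cv$ if $v-u\in C\setminus\{0\}$. The set $C\setminus\{0\}$ is convex and closed under addition. A map $\Phi:\mathcal A\to\mathbb R^N$ turns (P) into the vector problem of minimizing $\Phi(F(x))$ over $S$. Its solutions in the image space form the family
$$\operatorname{Min}(\mathcal F,\Phi,C):=\{B\in\mathcal F:\text{no }A\in\mathcal F\text{ satisfies }\Phi(A)<_C\Phi(B)\}.$$
Weak minimality is covered by using the cone $\{0\}\cup\operatorname{int}C$.

**Definition 2** Let $\mathcal A\subseteq\mathcal K$.

(a) The pair $(\Phi,C)$ is an *$\varepsilon$-vectorization* on $\mathcal A$, of dimension $N$, if $\operatorname{Min}(\mathcal F,\Phi,C)$ is an $\varepsilon$-approximation of $m\text{-Min}(\mathcal F)$ for every nonempty finite $\mathcal F\subseteq\mathcal A$.

(b) A possibly infinite family $\mathcal S$ of real-valued functions on $\mathcal A$ is an *$\varepsilon$-scalarization* on $\mathcal A$ if the same holds for $\bigcup_{\varphi\in\mathcal S}\operatorname{argmin}_{\mathcal F}\varphi$.

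The number $N(\varepsilon)$ is the least dimension of an $\varepsilon$-vectorization on $\mathcal K$. The numbers $N_+(\varepsilon)$ and $N^c_+(\varepsilon)$ are the least dimensions with $C=\mathbb R^N_+$ on $\mathcal K$ and $\mathcal K_c$, respectively.

We write $A\ll B$ if $A\preceq^mB$ and $d_H(A,B)\geqslant1/4$. The lower bounds use accuracy only through the next lemma.

**Lemma 1** *Let $(\Phi,C)$ be an $\varepsilon$-vectorization on $\mathcal A$ and let $A,B\in\mathcal A$.*

(i) *If $A\ll B$, then $\Phi(A)<_C\Phi(B)$.*

(ii) *If $\rho(A,B)>\varepsilon$, then $\Phi(A)\not<_C\Phi(B)$.*

*Proof* Take $\mathcal F=\{A,B\}$. In case (i), the only minimal member is $A$, so Definition 1(a) excludes $B$ from $\operatorname{Min}(\mathcal F,\Phi,C)$. In case (ii), Definition 1(b) forces $B$ to belong to this family. ∎

Fix $e\in\operatorname{int}K$ with $\|e\|=1/2$, and $r\in(0,1/8]$ with $e+2r\mathbb B\subseteq K$.

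**Lemma 2** *Let $P,Q\subseteq r\mathbb B$ be nonempty compact sets and let $i<j$ belong to $\{-1,0,1\}$. If $P$ contains a translate of $Q$, then $P+ie\ll Q+je$.*

*Proof* Both sets lie in $\mathbb B$. If $Q+t\subseteq P$, then $\|t\|\leqslant2r$. Hence $k:=(j-i)e-t\in K$ and $Q+je\subseteq P+ie+k$. Any point of one set is at distance at least $1/2-2r\geqslant1/4$ from the other. ∎

We can now transfer configurations from finite cyclic groups to $\mathcal K$.

**Lemma 3** *Let $c_0:=(r/(18\sqrt n))^n$ and let $G$ be a cyclic group with $|G|\leqslant c_0\varepsilon^{-n}$. To each nonempty $E\subseteq G$ one can assign finite sets $E^{[-1]},E^{[0]},E^{[1]}\in\mathcal K$ such that, for nonempty $D,E\subseteq G$, the following assertions hold:*

(i) *If $E$ contains a translate of $D$, then $E^{[i]}\ll D^{[j]}$ for $i<j$.*

(ii) *If $E$ contains no translate of $D$, then $\rho(E^{[-1]},D^{[1]})>\varepsilon$.*

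*Proof* Identify $G$ with $\mathbb Z_{|G|}$ and put $L:=\lceil|G|^{1/n}\rceil\leqslant2|G|^{1/n}$. The homomorphism $\pi:\mathbb Z^n\to G$, $\pi(y)=\sum_{l=1}^ny_lL^{l-1}$, maps $\mathbb Z^n\cap[0,L)^n$ onto $G$. Define
$$E_j:=\pi^{-1}(E)\cap[0,(2-j)L)^n,\qquad E^{[j]}:=3\varepsilon E_j+je.$$
Since $9\sqrt n\,\varepsilon L\leqslant r$, we have $3\varepsilon E_j\subseteq r\mathbb B$.

(i) If $D+g\subseteq E$, choose $y\in\mathbb Z^n\cap[0,L)^n$ with $\pi(y)=g$. Then $D_j+y\subseteq E_i$, and Lemma 2 applies.

(ii) Suppose $\rho(E^{[-1]},D^{[1]})\leqslant\varepsilon$. For some $t\in\mathbb R^n$, every point of $D_1+t$ is then within $1/3$ of $E_{-1}$. Thus $t$ is within $1/3$ of a point $y\in\mathbb Z^n$. This point is unique, so $D_1+y\subseteq E_{-1}$. Applying $\pi$ gives $D+\pi(y)\subseteq E$. ∎

## 3 Convergence of Solution Sets of Vectorized Problems

In this section we construct vectorizations whose solution sets converge. They are obtained from approximate representations of the order.

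**Definition 3** A continuous map $\Phi:\mathcal A\to\mathbb R^N$ and a closed convex pointed cone $C$ form an *$\varepsilon$-representation* on $\mathcal A$ if, for all $A,B\in\mathcal A$,
$$A\preceq^mB\ \Longrightarrow\ \Phi(B)-\Phi(A)\in C\ \Longrightarrow\ \rho(A,B)\leqslant\varepsilon.\tag{1}$$

Choose $\xi\in\mathbb R^n$ with $\langle\xi,k\rangle>0$ for all $k\in K\setminus\{0\}$, and put
$$\psi(A):=\min_{a\in A}\langle\xi,a\rangle-\int_{\mathbb R^n}\max\{0,1-d(y,A)\}\,dy.$$
This function is continuous on $\mathcal K$. If $B\subseteq A+k$ with $k\in K$, then $\psi(B)\geqslant\psi(A)+\langle\xi,k\rangle$, and the integral makes this inequality strict unless $B=A+k$. Hence
$$A\preceq^mB,\ A\neq B\ \Longrightarrow\ \psi(A)<\psi(B).\tag{2}$$

**Theorem 1** *Let $(\Phi_j,C_j)$ be $\varepsilon_j$-representations on $\mathcal A$, let $\mathcal F\subseteq\mathcal A$ be nonempty and compact, and put $\mathcal G_j:=\operatorname{Min}(\mathcal F,(\Phi_j,\psi),C_j\times\mathbb R_+)$. Then the following assertions hold:*

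(i) *$\mathcal G_j$ is contained in $m\text{-Min}(\mathcal F)$ and is an $\varepsilon_j$-approximation of it.*

(ii) *If $\varepsilon_j\to0$, then $\mathcal G_j$ converges to the closure of $m\text{-Min}(\mathcal F)$ in the Painlevé–Kuratowski sense in $(\mathcal K,d_H)$.*

*Proof* (i) The inclusion follows from (1) and (2). Given $B\in\mathcal F$, consider the nonempty compact family
$$\{A\in\mathcal F:\Phi_j(B)-\Phi_j(A)\in C_j,\ \psi(A)\leqslant\psi(B)\}.$$
Choose a linear functional positive on $(C_j\times\mathbb R_+)\setminus\{0\}$ and minimize its composition with $(\Phi_j,\psi)$ over this family. A minimizer $A_j$ belongs to $\mathcal G_j$, and $\rho(A_j,B)\leqslant\varepsilon_j$ by (1).

(ii) Upper convergence follows from (i). Let $B\in m\text{-Min}(\mathcal F)$ and take $A_j$ as above. Every cluster point $A$ of $(A_j)$ satisfies $\rho(A,B)=0$, so $A=B$. By compactness, $A_j\to B$. Since the lower limit is closed, the assertion follows. ∎

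In particular, an $\varepsilon$-representation of dimension $N$ gives an $\varepsilon$-vectorization of dimension $N+1$. We next give two constructions. The second uses Chebyshev polynomials to approximate a conjunction, a device familiar from learning theory [16].

**Theorem 2** *There are $\varepsilon$-representations on $\mathcal K$ of each of the following types:*

(i) *$C=\mathbb R^N_+$ and $\log N=O(\varepsilon^{-n})$;*

(ii) *$C$ is a suitable cone and $\log N=O(\varepsilon^{-n/2}\log^2(1/\varepsilon))$.*

*Proof* Put $h:=\varepsilon/5$ and choose an $h$-net $\Gamma\subseteq\mathbb B$ of $\mathbb B$ with $M:=|\Gamma|\leqslant(3/h)^n$. For $B\in\mathcal K$, let $\Gamma_B:=\{g\in\Gamma:d(g,B)\leqslant h\}$. Then $d_H(B,\Gamma_B)\leqslant h$.

(i) Use the coordinates $\rho(\cdot,Z)$ for $\emptyset\neq Z\subseteq\Gamma$. They are monotone by the triangle inequality. If no coordinate of $A$ exceeds that of $B$, then
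$$\rho(A,B)\leqslant\rho(A,\Gamma_B)+h\leqslant\rho(B,\Gamma_B)+h\leqslant2h.$$

(ii) Fix a continuous nonincreasing function $\chi:\mathbb R_+\to[0,1]$ that equals $1$ on $[0,2h]$ and $0$ on $[4h,\infty)$. For a nonempty compact set $A$, put $y(A):=(\chi(d(g,A)))_{g\in\Gamma}$. Let
$$\ell:=\big\lceil\sqrt M\log_2\big(4M(3/h)^n\big)\big\rceil.$$
Let $V$ be the space of multilinear polynomials in $(y_g)_{g\in\Gamma}$ of degree at most $2\ell+1$ with zero constant term. Its dimension is at most $(M+1)^{2\ell+1}$, as required. Let $V_+$ consist of the members of $V$ that are nondecreasing in each variable on $[0,1]^\Gamma$, and let $C\subseteq V^*$ be its dual cone. This cone is closed, and it is pointed because $V_+$ contains the monomials spanning $V$. Define $\Phi:\mathcal K\to V^*$ by
$$\Phi(A)(P):=-\int_KP(y(A+t))\,dt.$$
The integrand vanishes for $\|t\|>3$, so $\Phi$ is well defined and continuous.

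Suppose $B\subseteq A+k$ with $k\in K$. Every $P\in V_+$ is nonnegative on $[0,1]^\Gamma$, and therefore
$$\int_KP(y(B+t))\,dt\leqslant\int_{k+K}P(y(A+t))\,dt\leqslant\int_KP(y(A+t))\,dt.$$
This proves the first implication in (1).

Now suppose $\rho(A,B)>5h$. Put $w:=|\Gamma_B|$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and define
$$f(j):=\sum_{i=1}^jT_\ell\Big(1+\frac{i-w+1}M\Big)^2,\qquad j=0,\dots,w.$$
This function is nondecreasing, vanishes at $0$, and agrees with a polynomial of degree at most $2\ell+1$. Since $|T_\ell|\leqslant1$ on $[0,1]$, we have $f(w-1)\leqslant M$. Moreover,
$$T_\ell(1+1/M)\geqslant\tfrac12(1+M^{-1/2})^\ell\geqslant\tfrac12\,2^{\ell/\sqrt M},$$
so $f(w)>M(3/h)^n$. Define $P(y):=\mathbb Ef(\sum_{g\in\Gamma_B}\zeta_g)$, where the $\zeta_g$ are independent Bernoulli variables with means $y_g$. Then $P\in V_+$.

If $\|t\|\leqslant h$, all coordinates of $y(B+t)$ indexed by $\Gamma_B$ equal $1$, so $P(y(B+t))=f(w)$. For each $t\in K$, some $b\in B$ satisfies $d(b,A+t)>5h$. Hence some $g\in\Gamma_B$ satisfies $d(g,A+t)>4h$, and $P(y(A+t))\leqslant f(w-1)\leqslant M$. With $\kappa:=\operatorname{vol}(K\cap\mathbb B)>0$, we obtain
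$$\int_KP(y(B+t))\,dt\geqslant\kappa h^nf(w)>\kappa3^nM\geqslant\int_KP(y(A+t))\,dt.$$
Thus $\Phi(B)-\Phi(A)\notin C$. ∎

## 4 Lower Bounds for Arbitrary Ordering Cones

We first bound the rank of matrices with prescribed signs, and then show that every vectorization produces such a matrix. Three classical results are needed.

- **Forster's theorem** [13, Theorem 4.1]. Let $v_1,\dots,v_M\in\mathbb R^s$, $M\geqslant s$, be such that any $s$ of them are linearly independent. Then there is an invertible matrix $T$ such that $\frac1M\sum_i\langle u,Tv_i/\|Tv_i\|\rangle^2=1/s$ for every unit vector $u$.
- **Markov's inequality.** A real polynomial $g$ of degree at most $\ell$ satisfies $\max_{[0,1]}|g'|\leqslant2\ell^2\max_{[0,1]}|g|$.
- **Behrend's theorem** [17]. For every integer $R\geqslant2$, there is $W\subseteq\{1,\dots,R\}$ with $|W|\geqslant R\exp(-O(\sqrt{\log R}))$ in which $i+i''=2i'$ implies $i=i'=i''$.

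Let $W$ be a nonempty finite set and put $Z:=\{-1,1\}^{W\times W}$. Let $Z_+$ consist of the matrices in $Z$ having a row of $1$'s, and $Z_-$ of those having a column of $-1$'s. These two sets are disjoint.

Put $\Lambda:=\{\pm1,\dots,\pm16\}$ and $\Omega:=\Lambda^{W\times W}$. Let $\Xi$ be the set of arrays $x=(x_{ij})_{i,j\in W}$ of odd functions $x_{ij}:\Lambda\to\{-1,1\}$. For $a\in\Omega$ and $x\in\Xi$, define $z(a,x)\in Z$ by
$$z(a,x)_{ij}:=x_{ij}(a_{ij}).$$
This is the pattern matrix construction of Sherstov [14], and the next lemma is a form of his spectral estimate. Below, $a$ and $x$ are independent and uniformly distributed. For each fixed $a$, the matrix $z(a,x)$ is uniform on $Z$.

**Lemma 4** *Let $(u_a)_{a\in\Omega}$ and $(v_x)_{x\in\Xi}$ be unit vectors in a Euclidean space, and put*
$$p(z):=\mathbb E[\langle u_a,v_x\rangle\mid z(a,x)=z].$$
*For every integer $\ell\geqslant1$, there is a polynomial $P$ of degree less than $\ell$ with $|p-P|\leqslant4^{-\ell}$ on $Z$.*

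*Proof* For $\nu\in W\times W$, write $a_\nu=\omega_\nu\sigma_\nu$, where $\omega_\nu\in\{-1,1\}$ and $\sigma_\nu\in\{1,\dots,16\}$. For $I\subseteq W\times W$ and $J\subseteq(W\times W)\times\{1,\dots,16\}$, define
$$\hat u_\sigma(I):=\mathbb E_\omega\Big[u_a\prod_{\nu\in I}\omega_\nu\Big],\qquad\hat v(J):=\mathbb E_x\Big[v_x\prod_{(\nu,\lambda)\in J}x_\nu(\lambda)\Big].$$
Put $I_\sigma:=\{(\nu,\sigma_\nu):\nu\in I\}$. The coefficient of $\prod_{\nu\in I}z_\nu$ in the multilinear expansion of $p$ is
$$\hat p(I)=\mathbb E_\sigma\langle\hat u_\sigma(I),\hat v(I_\sigma)\rangle.$$
The Cauchy–Schwarz inequality gives
$$\sum_I4^{|I|}|\hat p(I)|\leqslant\Big(\mathbb E_\sigma\sum_I\|\hat u_\sigma(I)\|^2\Big)^{1/2}\Big(\sum_I16^{|I|}\,\mathbb E_\sigma\|\hat v(I_\sigma)\|^2\Big)^{1/2}.$$
The first factor equals $1$ by Parseval's identity. The set $I_\sigma$ determines $I$ and is uniform over $16^{|I|}$ possibilities, so the second factor is at most $(\sum_J\|\hat v(J)\|^2)^{1/2}=1$. Deleting the terms of degree at least $\ell$ from $p$ gives $P$. ∎

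**Theorem 3** *Let $\ell\geqslant1$ be an integer with $|W|\geqslant4\ell^2$. If a real matrix $H$, indexed by $\Omega\times\Xi$, satisfies*

(a) *$H(a,x)>0$ whenever $z(a,x)\in Z_+$;*

(b) *$H(a,x)<0$ whenever $z(a,x)\in Z_-$;*

*then $\operatorname{rank}H\geqslant2^\ell/6$.*

*Proof* Let $s:=\operatorname{rank}H$ and write $H(a,x)=\langle u_a,v_x\rangle$ with vectors in $\mathbb R^s$. By (a), every $u_a$ is nonzero. A small perturbation of the $v_x$ preserves the signs in (a) and (b) and makes any $s$ of them linearly independent. Take $T$ from Forster's theorem, replace $u_a$ by $(T^{-1})^\top u_a$ and $v_x$ by $Tv_x$, and normalize. We obtain unit vectors whose inner products have the prescribed signs and satisfy $\mathbb E\langle u_a,v_x\rangle^2=1/s$.

Define $p$ as in Lemma 4, and put
$$q(z):=\mathbb E[\langle u_a,v_x\rangle^2\mid z(a,x)=z],\qquad\delta:=4^{-\ell}.$$
Lemma 4 also applies to the unit vectors $u_a\otimes u_a$ and $v_x\otimes v_x$. Hence there are polynomials $P,Q$ of degree less than $\ell$ with $|p-P|\leqslant\delta$ and $|q-Q|\leqslant\delta$ on $Z$.

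We have $p>0$ on $Z_+$ and $p<0$ on $Z_-$. For each $z\in Z_+\cup Z_-$, the inner products being averaged have a common sign and modulus at most $1$. Consequently,
$$0\leqslant q(z)\leqslant|p(z)|\leqslant\mu:=\max_{Z_+\cup Z_-}|p|\qquad(z\in Z_+\cup Z_-).\tag{3}$$

We claim that $\mu\leqslant5\delta$. Let the maximum be attained at $z^*$, and suppose first that $z^*\in Z_+$. For $J\subseteq W$, obtain $z^J$ from $z^*$ by filling the columns in $J$ with $-1$. Then $z^J\in Z_-$ whenever $J\neq\emptyset$. Include each column in $J$ independently with probability $t$, and put $g(t):=\mathbb EP(z^J)$. Each monomial of $P$ involves fewer than $\ell$ columns, so $g$ is a polynomial of degree less than $\ell$. Also $|g|\leqslant\mu+\delta$ on $[0,1]$, and
$$-g'(0)=\sum_{j\in W}\big(P(z^*)-P(z^{\{j\}})\big)\geqslant|W|(\mu-2\delta).$$
By Markov's inequality,
$$|W|(\mu-2\delta)\leqslant2\ell^2(\mu+\delta)\leqslant\tfrac12|W|(\mu+\delta),$$
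which gives $\mu\leqslant5\delta$. If $z^*\in Z_-$, apply the same argument to $-P$, filling rows with $1$. The claim follows.

Since $q$ has mean $1/s$, there is $\bar z\in Z$ with $q(\bar z)\geqslant1/s$. Fix a set $W_0$ of $\ell$ rows. For $I\subseteq W_0$, obtain $\bar z_I$ from $\bar z$ by filling the rows in $I$ with $1$. Every monomial of $Q$ misses some row of $W_0$, and therefore
$$\sum_{I\subseteq W_0}(-1)^{|I|}Q(\bar z_I)=0.$$
For $I\neq\emptyset$ we have $\bar z_I\in Z_+$, so (3) gives $|Q(\bar z_I)|\leqslant\mu+\delta$. Hence
$$\frac1s\leqslant Q(\bar z)+\delta\leqslant2^\ell(\mu+\delta)\leqslant6\cdot2^{-\ell}.\qquad∎$$

***Remark* 2** Razborov and Sherstov [15] combined Forster's theorem with pattern matrices, and Bun and Juvekar [18] recently used direct averaging of inner products on spheres. The use of Markov's inequality follows Nisan and Szegedy [19], and the alternation between the two signs is related to an argument of Beigel [20]. Here the alternation can continue indefinitely, which is why a point of maximum modulus suffices.

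In the terminology of [21], Theorem 3 gives a partial function in $\mathsf{S_2P}^{cc}$ outside $\mathsf{UPP}^{cc}$. The separations in [15] and [22] concern $\Sigma_2^{cc}$ and $\mathsf{NISZK}^{cc}$. We need the row and column structure because every row meets every column, and these intersections will prevent a set inclusion.

We now prove the main result.

**Theorem 4** *There is $c>0$ with the following property. For every sufficiently small $\varepsilon$, there is a finite family $\mathcal T_\varepsilon\subseteq\mathcal K$ of finite sets such that every $\varepsilon$-vectorization on $\mathcal T_\varepsilon$ has dimension $N$ satisfying*
$$\log N\geqslant\varepsilon^{-n/4}\exp\big(-c\sqrt{\log(1/\varepsilon)}\big).\tag{4}$$
*In particular, $N(\varepsilon)$ satisfies* (4).

*Proof* Put $R:=\lfloor(c_0\varepsilon^{-n}/1704)^{1/2}\rfloor$ and take $W$ from Behrend's theorem. Choose a power $q_1$ of $2$ in $(2R,4R]$ and a power $q_2$ of $3$ in $(2R,6R]$. The group
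$$G:=\mathbb Z_{q_1}\times\mathbb Z_{q_2}\times\mathbb Z_{71}$$
is cyclic of order at most $1704R^2$, so Lemma 3 applies. Since $q_1,q_2>2R$, in each of the first two factors we have
$$i,i'\in W,\quad2i'-i\in W\ \Longrightarrow\ i=i'.\tag{5}$$
As in the construction of Ruzsa and Szemerédi [23], this property will exclude unwanted incidences.

Regard $\Lambda$ and $\Lambda':=\{-17,17\}$ as subsets of $\mathbb Z_{71}$. For $a\in\Omega$ and $x\in\Xi$, define
$$\begin{aligned}
A_a&:=\big((\mathbb Z_{q_1}\times\mathbb Z_{q_2}\times\Lambda)\setminus\{(i,2j,a_{ij}):i,j\in W\}\big)\cup\big((-W)\times W\times\Lambda'\big),\\
B_a&:=\{(2i,j,a_{ij}):i,j\in W\}\cup\big(\{0\}\times\{0\}\times\Lambda'\big),\\
E_x&:=\{(i,j,\lambda)\in W\times W\times\Lambda:x_{ij}(\lambda)=1\}\\
&\qquad\cup\big((\mathbb Z_{q_1}\setminus W)\times W\times\Lambda\big)\cup\big((-W)\times\{0\}\times\Lambda'\big).
\end{aligned}$$
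We call points with third coordinate in $\Lambda'$ *markers*.

*Claim 1. The set $A_a$ contains no translate of $B_a$.*

Suppose $B_a+t\subseteq A_a$. The third coordinates of $A_a$ lie in $\{-17,\dots,17\}$. The two markers of $B_a$ therefore force $t_3$ to lie in both $\{-34,\dots,0\}$ and $\{0,\dots,34\}$ modulo $71$. Hence $t_3=0$. Markers are then sent to markers, so $t=(-i,j,0)$ for some $i,j\in W$. But this translation sends $(2i,j,a_{ij})\in B_a$ to $(i,2j,a_{ij})\notin A_a$.

*Claim 2. If row $i$ of $z(a,x)$ consists of $1$'s, then $B_a+(-i,0,0)\subseteq E_x$.*

The markers are sent into $E_x$. Every other point is sent to $(2i'-i,j,a_{i'j})$ for some $i',j\in W$. If $i'=i$, this point lies in $E_x$ because $x_{ij}(a_{ij})=1$. Otherwise its first coordinate is outside $W$ by (5), and it again lies in $E_x$.

*Claim 3. If column $j$ of $z(a,x)$ consists of $-1$'s, then $E_x+(0,j,0)\subseteq A_a$.*

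The markers are sent into $A_a$. If another point of $E_x$ is sent outside $A_a$, it has the form $(i,2j'-j,a_{ij'})$ with $i,j'\in W$. Its second coordinate must lie in $W$, so $j'=j$ by (5). Since $i\in W$, membership in $E_x$ now gives $x_{ij}(a_{ij})=1$, a contradiction.

Let $\mathcal T_\varepsilon$ consist of all the sets $A_a^{[-1]}$, $E_x^{[0]}$ and $B_a^{[1]}$, and let $(\Phi,C)$ be an $\varepsilon$-vectorization on it. Put
$$\alpha_a:=\Phi(A_a^{[-1]}),\qquad\gamma_x:=\Phi(E_x^{[0]}),\qquad\beta_a:=\Phi(B_a^{[1]}).$$
By the three claims and Lemmas 1 and 3, we have $\alpha_a\not<_C\beta_a$, whereas
$$z(a,x)\in Z_+\Longrightarrow\gamma_x<_C\beta_a,\qquad z(a,x)\in Z_-\Longrightarrow\alpha_a<_C\gamma_x.$$
For fixed $a$, the two polytopes
$$\operatorname{conv}\{\gamma_x:z(a,x)\in Z_+\},\qquad\operatorname{conv}\{\gamma_x:z(a,x)\in Z_-\}$$
are therefore disjoint. Indeed, by convexity of $C\setminus\{0\}$, a common point $\gamma$ would satisfy $\alpha_a<_C\gamma<_C\beta_a$.

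Choose an affine function $f_a$ on $\mathbb R^N$ that is positive on the first polytope and negative on the second. The matrix $H(a,x):=f_a(\gamma_x)$ has rank at most $N+1$ and satisfies the sign conditions of Theorem 3. Thus
$$N+1\geqslant\tfrac16\,2^{\lfloor\sqrt{|W|}/2\rfloor}.$$
Since $|W|\geqslant\varepsilon^{-n/2}\exp(-O(\sqrt{\log(1/\varepsilon)}))$, we obtain (4). ∎

The map and the cone in Theorem 4 may be chosen with full knowledge of $\mathcal T_\varepsilon$, and only feasible sets with two elements are used. We next deduce the corresponding result for scalarization.

**Theorem 5** *For sufficiently small $\varepsilon$, the linear span of any $\varepsilon$-scalarization on $\mathcal T_\varepsilon$, or on $\mathcal K$, has dimension $N\leqslant\infty$ satisfying* (4).

*Proof* By restriction, it suffices to consider a scalarization $\mathcal S$ on $\mathcal T_\varepsilon$. Let $V$ be its span, let $\Phi(A)\in V^*$ be evaluation at $A$, and put
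$$C:=\{0\}\cup\{v\in V^*:v(\varphi)>0\text{ for all }\varphi\in\mathcal S\}.$$
This is a pointed convex cone. For nonempty $\mathcal F\subseteq\mathcal T_\varepsilon$, the family $\operatorname{Min}(\mathcal F,\Phi,C)$ contains every minimizer of every $\varphi\in\mathcal S$, so it satisfies Definition 1(b).

Let $B$ belong to this family and choose $A\in m\text{-Min}(\mathcal F)$ with $A\preceq^mB$. If $d_H(A,B)>\varepsilon$, accuracy of $\mathcal S$ on $\{A,B\}$ gives $\varphi(A)<\varphi(B)$ for every $\varphi\in\mathcal S$. This means $\Phi(A)<_C\Phi(B)$, a contradiction. Hence Definition 1(a) holds too, and Theorem 4 applies. ∎

***Remark* 3** The lower set less relation, defined by $B\subseteq A+K$, has no such obstruction. Let $\Gamma$ be an $(\varepsilon/2)$-net of $\mathbb B$ with $O(\varepsilon^{-n})$ points. Then
$$B\subseteq A+K\ \Longrightarrow\ d(g,A+K)\leqslant d(g,B+K)\ \ (g\in\Gamma)\ \Longrightarrow\ B\subseteq A+K+\varepsilon\mathbb B.$$
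The growth in (4) thus comes from requiring one translation to serve all points of $B$.

***Remark* 4** Theorem 4 does not cover reformulations with auxiliary variables, such as those used in [10]. Indeed, the existence of $k\in K$ with $d(g,A+k)\leqslant d(g,B)$ for all $g\in\Gamma$ follows from $A\preceq^mB$ and implies $\rho(A,B)\leqslant\varepsilon$. This is a description of polynomial size with $n$ auxiliary variables. The theorem shows that eliminating them in favor of a vector order has superpolynomial cost.

## 5 Sharp Bounds for the Componentwise Order

For $C=\mathbb R^N_+$, we use the standard example of Dushnik and Miller [11] in the following form.

**Lemma 5** *Let $M\geqslant2$ and let $A_1,\dots,A_M,B_1,\dots,B_M\in\mathcal A$ satisfy $\rho(A_i,B_i)>\varepsilon$ for all $i$ and $A_i\ll B_j$ for $i\neq j$. Then every $\varepsilon$-vectorization $(\Phi,\mathbb R^N_+)$ on $\mathcal A$ has $N\geqslant M$.*

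*Proof* By Lemma 1, $\Phi(A_i)<_C\Phi(B_j)$ holds exactly when $i\neq j$. If $\Phi(A_i)=\Phi(B_i)$, then for $j\neq i$ we obtain $\Phi(A_j)<_C\Phi(B_i)=\Phi(A_i)<_C\Phi(B_j)$, which is impossible. Hence for each $i$ some coordinate $\varphi$ of $\Phi$ satisfies $\varphi(A_i)>\varphi(B_i)$. One coordinate cannot serve two indices, since this would give
$$\varphi(A_i)>\varphi(B_i)\geqslant\varphi(A_j)>\varphi(B_j)\geqslant\varphi(A_i).\qquad∎$$

The next result shows that the scheme of Theorem 2(i), which has one objective for every subset of a net, is optimal up to a constant factor in the exponent.

**Theorem 6** *As $\varepsilon\to0$, we have $\log N_+(\varepsilon)=\Theta(\varepsilon^{-n})$.*

*Proof* The upper bound follows from Theorems 1 and 2(i). For the lower bound, let $s$ be the largest power of $2$ with $3s\leqslant c_0\varepsilon^{-n}$. In the cyclic group $\mathbb Z_3\times\mathbb Z_s$, define, for $I\subseteq\mathbb Z_s$ with $|I|=s/2$,
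$$E_I:=(\{0\}\times I)\cup\big(\{1\}\times(\mathbb Z_s\setminus\{0\})\big),\qquad D_I:=\{(0,0)\}\cup(\{1\}\times(-I)).$$
The inclusion $D_J+(t_1,t_2)\subseteq E_I$ holds exactly when $t_1=0$ and $t_2\in I\setminus J$. Thus $E_I$ contains a translate of $D_J$ exactly when $I\neq J$. By Lemma 3, the sets $E_I^{[-1]}$ and $D_I^{[1]}$ satisfy the assumptions of Lemma 5. Hence $N_+(\varepsilon)\geqslant\binom s{s/2}\geqslant2^{s/2}$. ∎

We finally turn to convex values. The upper bound combines Helly's theorem, used for containment under translation by Lutwak [24], with the higher-order difference body of Schneider [25] and the distance estimate underlying Dudley's approximation of convex bodies [26].

**Theorem 7** *Let $n\geqslant2$. As $\varepsilon\to0$, we have $N^c_+(\varepsilon)=\Theta(\varepsilon^{-(n^2-1)/2})$. The lower bound holds even when all values are simplices.*

*Proof* *Upper bound.* For $A\in\mathcal K_c$, define closed convex subsets of $\mathbb R^{n^2}$ by
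$$\begin{aligned}
D_1(A)&:=\{(a_1-a_0,\dots,a_n-a_0):a_0,\dots,a_n\in A\},\\
D_2(A)&:=\{(a_1+k,\dots,a_n+k):a_1,\dots,a_n\in A,\ k\in K\}.
\end{aligned}$$
Choose a $\sqrt\varepsilon$-net $\Gamma$ of the sphere of radius $2\sqrt n+2$ centered at $0$, with $O(\varepsilon^{-(n^2-1)/2})$ points. Let $\Phi$ have the continuous coordinates $d(g,D_i(A))$, for $g\in\Gamma$ and $i=1,2$. By Theorem 1, it suffices to verify (1). The first implication holds because $A\preceq^mB$ gives $D_i(B)\subseteq D_i(A)$.

Suppose $\Phi(A)\leqslant\Phi(B)$ componentwise. We claim that
$$y\in D_i(B),\quad\|y\|\leqslant2\sqrt n\ \Longrightarrow\ d(y,D_i(A))\leqslant\varepsilon.\tag{6}$$
Assume $\gamma:=d(y,D_i(A))>0$, and choose a unit vector $u$ with $\langle w-y,u\rangle\leqslant-\gamma$ for all $w\in D_i(A)$. The ray from $y$ in direction $u$ meets the sphere at $y+su$ with $s\geqslant2$. Choose $g\in\Gamma$ within $\sqrt\varepsilon$ of this point. Then $\alpha:=\langle g-y,u\rangle\geqslant1$ and
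$$\alpha+\gamma\leqslant d(g,D_i(A))\leqslant d(g,D_i(B))\leqslant\|g-y\|\leqslant\sqrt{\alpha^2+\varepsilon}\leqslant\alpha+\varepsilon.$$
This proves (6).

Put $A':=A+\varepsilon\mathbb B$ and consider the convex sets $K$ and $b-A'$, $b\in B$. Let $b_0,\dots,b_n\in B$. By (6) for $D_1$, there are $a_0,\dots,a_n\in A$ with $\|b_j-b_0-a_j+a_0\|\leqslant\varepsilon$ for all $j$. Hence $b_0-a_0$ belongs to every $b_j-A'$. By (6) for $D_2$, the sets $K,b_1-A',\dots,b_n-A'$ also have a common point. Helly's theorem and compactness now give $k\in K$ belonging to $b-A'$ for all $b\in B$. Thus $B\subseteq A'+k$ and $\rho(A,B)\leqslant\varepsilon$.

*Lower bound.* A regular simplex inscribed in the unit sphere has inradius $1/n$, and distinct vertices have inner product $-1/n$. We may therefore fix spherical neighborhoods $U_0,\dots,U_n$ of its vertices such that, for all choices $u_i\in U_i$,
$$\langle u_i,u_j\rangle\leqslant-\frac1{2n}\quad(i\neq j),\qquad\max_i\langle y,u_i\rangle\geqslant\frac{\|y\|}{2n}\quad(y\in\mathbb R^n).\tag{7}$$
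Put $\lambda:=r/(2n)$, $\eta:=2\varepsilon/\lambda$ and $h:=\sqrt{(4n+2)\eta}$. Take $\varepsilon$ so small that $(2n+1)\eta\leqslant1$. In each $U_i$, choose an $h$-separated set $Y_i$ with at least $c_1h^{-(n-1)}$ points, where $c_1>0$ is a constant. For $u=(u_0,\dots,u_n)\in Y_0\times\dots\times Y_n$, define the simplices
$$P_u:=\{y:\langle y,u_i\rangle\leqslant1-\eta\text{ for all }i\},\qquad Q_u:=\operatorname{conv}\{u_0,\dots,u_n\}.$$
By (7), both lie in $2n\mathbb B$. For any $t\in\mathbb R^n$, some $i$ satisfies $\langle t,u_i\rangle\geqslant0$, and then
$$d(u_i+t,P_u)\geqslant\eta.\tag{8}$$

Let $v\neq u$ be another such tuple. Choose $l$ with $v_l\neq u_l$ and put $t:=2n\eta u_l$. Then
$$\langle v_j+t,u_i\rangle\leqslant\begin{cases}2n\eta,&j\neq i,\\1-\eta,&j=i\neq l,\\1-h^2/2+2n\eta,&j=i=l.\end{cases}$$
Each bound is at most $1-\eta$, so $Q_v+t\subseteq P_u$.

Set $A_u:=\lambda P_u-e$ and $B_u:=\lambda Q_u+e$. Lemma 2 gives $A_u\ll B_v$ for $u\neq v$, while (8) gives $\rho(A_u,B_u)\geqslant\lambda\eta=2\varepsilon$. By Lemma 5,
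$$N^c_+(\varepsilon)\geqslant\big(c_1h^{-(n-1)}\big)^{n+1},$$
which is a positive constant multiple of $\varepsilon^{-(n^2-1)/2}$. ∎

## 6 Conclusion

We studied the size of scalar and vector reformulations of set optimization problems with the Minkowski order, for compact values in a fixed ball and without auxiliary variables. Convergent schemes exist with no convexity assumption. By Theorem 4, however, their worst-case error in dimension $N$ is at least $(\log N)^{-4/n-o(1)}$, whichever ordering cone is used. For the componentwise order, the best error is of order $(\log N)^{-1/n}$, and for $n\geqslant2$ convexity of the values improves it to the order $N^{-2/(n^2-1)}$. For arbitrary cones, we have located the exponent of $1/\varepsilon$ in $\log N(\varepsilon)$ only between $n/4$ and $n/2$, and closing this gap remains open.

## References

[1] Khan, A.A., Tammer, C., Zălinescu, C.: Set-valued Optimization: An Introduction with Applications. Springer, Berlin (2015)

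[2] Gutiérrez, C., Miglierina, E., Molho, E., Novo, V.: Convergence of solutions of a set optimization problem in the image space. J. Optim. Theory Appl. **170**, 358–371 (2016)

[3] Geoffroy, M.H.: A topological convergence on power sets well-suited for set optimization. J. Global Optim. **73**, 567–581 (2019)

[4] Karaman, E., Soyertem, M., Atasever Güvenç, İ., Tozkan, D., Küçük, M., Küçük, Y.: Partial order relations on family of sets and scalarizations for set optimization. Positivity **22**, 783–802 (2018)

[5] Ansari, Q.H., Hussain, N., Sharma, P.K.: Convergence of the solution sets for set optimization problems. J. Nonlinear Var. Anal. **6**, 165–183 (2022)

[6] Karuna, Lalitha, C.S.: Convergence, scalarization and continuity of minimal solutions in set optimization. J. Oper. Res. Soc. China **12**, 773–793 (2024)

[7] Khushboo, Lalitha, C.S.: Scalarization and convergence in unified set optimization. RAIRO Oper. Res. **55**, 3603–3616 (2021)

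[8] Jahn, J.: Vectorization in set optimization. J. Optim. Theory Appl. **167**, 783–795 (2015)

[9] Eichfelder, G., Rocktäschel, S.: Solving set-valued optimization problems using a multiobjective approach. Optimization **72**, 789–820 (2023)

[10] Eichfelder, G., Quintana, E., Rocktäschel, S.: A vectorization scheme for nonconvex set optimization problems. SIAM J. Optim. **32**, 1184–1209 (2022)

[11] Dushnik, B., Miller, E.W.: Partially ordered sets. Amer. J. Math. **63**, 600–610 (1941)

[12] Karzand, M.: Dimension reduction for comparison and optimization. arXiv:2612.42036

[13] Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612–625 (2002)

[14] Sherstov, A.A.: The pattern matrix method. SIAM J. Comput. **40**, 1969–2000 (2011)

[15] Razborov, A.A., Sherstov, A.A.: The sign-rank of AC⁰. SIAM J. Comput. **39**, 1833–1855 (2010)

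[16] Klivans, A.R., Servedio, R.A.: Learning DNF in time $2^{\tilde O(n^{1/3})}$. J. Comput. Syst. Sci. **68**, 303–318 (2004)

[17] Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)

[18] Bun, M., Juvekar, M.: $\mathsf{UPP}^{cc}$ is not closed under intersection. arXiv:2610.37634 (2026)

[19] Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Comput. Complexity **4**, 301–313 (1994)

[20] Beigel, R.: Perceptrons, PP, and the polynomial hierarchy. Comput. Complexity **4**, 339–349 (1994)

[21] Göös, M., Pitassi, T., Watson, T.: The landscape of communication complexity classes. Comput. Complexity **27**, 245–304 (2018)

[22] Bouland, A., Chen, L., Holden, D., Thaler, J., Vasudevan, P.N.: On the power of statistical zero knowledge. arXiv:1609.02888 (2016)

[23] Ruzsa, I.Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai **18**, 939–945 (1978)

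[24] Lutwak, E.: Containment and circumscribing simplices. Discrete Comput. Geom. **19**, 229–235 (1998)

[25] Schneider, R.: Eine Verallgemeinerung des Differenzenkörpers. Monatsh. Math. **74**, 258–272 (1970)

[26] Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
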